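\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\bar{x}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\head}[1]{\vspace{0.3cm}\noindent\textbf{#1}.}

\begin{document}

\title{Sorting with Teams: A Proof by Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Boerma, Tsyvinski, and Zimin show that, when types lie in the unit interval and a team's output loss is the product of its members' types, every mixed and countermonotonic assignment is optimal. I give a short and elementary proof, for any team size and arbitrary type distributions. Truncating each type to an interval gives a pointwise inequality that is an equality on the assignment. Integrating this inequality proves the theorem, with no ranking of teams, rearrangement, or majorization. The same integral gives equilibrium wages and firm values. As in the original theorem, the existence of the assignment is a hypothesis.

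\vspace{0.4cm}\noindent\textbf{JEL-Codes}: C61, C78, J31.
\end{abstract}

\section{Introduction}

Why is it efficient to equalize losses across teams of middling agents and to sort the extreme agents negatively? Can this be verified one team at a time, without studying the distribution of losses under competing assignments?

\citet{BTZ}, henceforth BTZ, consider teams of $n$ agents, one of whom is a firm. Types lie in $[0,1]$, and the team $(x_1,\dots,x_n)$ loses output $x_1\cdots x_n$. They call an assignment mixed and countermonotonic if it combines a central set of teams that share the same loss with $n$ curves, along each of which one low type is matched with $n-1$ high types. Their main result, Theorem~1, is that every such assignment maximizes output.

Their proof has four steps. It first passes to the quantile functions of logarithmic losses under the candidate and under a competing assignment. For each low rank, it then enlarges a union of $n$ tail events to a set of prescribed mass, and bounds the marginals of the competitor on that set by rearrangement. It reaches the remaining ranks by convex interpolation. Finally, it invokes the majorization inequality of Hardy, Littlewood, P\'olya, and Karamata.

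This paper replaces these steps by one pointwise inequality. At each loss level $c$, the $n$ curves pass through $n$ corners of a box. Move an arbitrary team to the nearest point of this box. If no type is raised, the loss does not rise. If some type is raised, the new team lies below one of the $n$ corners, so its loss is at most $c$. Taking logarithms and integrating over $c$ proves the theorem. The competing assignment enters only through its marginals, and the only tools are the intermediate value theorem and Tonelli's theorem.

The proof, given in full in Section~\ref{s:planning}, covers every $n\ge2$ and heterogeneous type distributions, which need not have densities. It has two further consequences. If logarithmic types are integrable, it gives the convex-order comparison that BTZ use for other technologies. It also gives a formula for wages and firm values, for which BTZ appeal to the duality theorem of \citet{Kellerer}. Whether a mixed and countermonotonic assignment exists is a separate question, which is not part of their Theorem~1 and which I do not revisit.\footnote{BTZ treat existence in their Appendix A.4, for densities $f_i$ such that $xf_i(x)$ is non-decreasing, building on \citet{JHW} and \citet{WW16}. All references to BTZ follow the numbering of their November 2023 version.}

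\head{Related Literature} In logarithms, the problem is to minimize a convex function of a sum of random variables with given marginals. The optimal dependence structure appeared first in that setting. \citet{WW11} and \citet{BJW} study identical marginals, and \citet{JHW} prove a convex-order bound for heterogeneous marginals that is sharp for decreasing densities. The second step of BTZ is also a case of Corollary~1 in \citet{LLT}, who derive it from a quantile inequality of \citet{ELW}. That route still requires the other three steps.

Closest in method is work that certifies optimality by an additively separable lower bound. \citet{GZ} construct such a bound for the loss $x_1x_2x_3$ with three uniform marginals by integrating marginal products. Sums of truncated linear functions are a known source of bounds. \citet{EP} use them for tail probabilities, and \citet{BLLW} connect these dual bounds to quantile inequalities. \citet{HLW} use piecewise linear payoffs to bound the price of a basket option on two assets. \citet{ABV} extend that construction to $n$ assets. Apart from three cases solved in closed form, they select the strikes numerically and test optimality afterwards.

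After a logarithmic change of variables, the bound that I use at a single loss level is such a portfolio with two strikes per asset, so the test functions are not new. Writing a convex function as an integral of call payoffs is also classical \citep[Section 3.A]{SS}. My contribution is the observation that a mixed and countermonotonic assignment supplies strikes that make the bound exact at every loss level, and that monotonicity alone verifies this. To my knowledge, the theorem has not been proved in this way before.

\section{Model}

The economy is that of BTZ, without their regularity conditions on the distributions.

\subsection{Environment}

\noindent\textbf{Agents}. A team consists of $m\ge1$ workers and one firm, and $n=m+1$. The type $x_i$ of worker $i\le m$ is the probability that the worker fails to solve a problem. The type $x_n=z$ of the firm is the value of its project. Types in group $i$ follow a Borel probability distribution $F_i$ on $[0,1]$.

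\head{Technology} A project pays off unless all workers fail. The team $x=(x_1,\dots,x_n)$ therefore produces
\[
y(x)=z-\ell(x),\qquad\text{where}\qquad \ell(x)=x_1\cdots x_n
\]
is its loss. The loss is non-decreasing in each type. Inequalities between teams are understood coordinatewise.

\head{Assignment} An assignment is a probability measure on $[0,1]^n$ with marginals $F_1,\dots,F_n$. The set of assignments is $\Pi$.

\subsection{Assignment Problem}

\noindent\textbf{Primal Problem}. The planner maximizes $\int y\dd\pi$ over $\Pi$. The mean of $z$ is the same under all assignments, so the planner solves
\begin{equation}\label{e:primal}
\min_{\pi\in\Pi}\int\ell\dd\pi .
\end{equation}

\head{Dual Problem} Equilibrium wages $w_1,\dots,w_m$ and firm values $v$ are integrable functions that solve
\begin{equation}\label{e:dual}
\min\ \sum_{i=1}^m\int w_i\dd F_i+\int v\dd F_n
\end{equation}
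subject to $\sum_{i=1}^m w_i(x_i)+v(z)\ge y(x)$ for all $x\in[0,1]^n$.

\section{Intuition for the Main Result}

The logarithmic loss is a sum of functions of one type each, so its average does not depend on the assignment. Jensen's inequality then shows that equal losses are optimal when they are feasible. The idea of the proof is that, on a mixed and countermonotonic assignment, the logarithmic loss remains such a sum after we put a floor under it.

Consider three uniform distributions. The countermonotonic teams are the permutations of $(p,1-2p,1-2p)$ for $p$ up to about $0.0945$ \citep{GZ}. The three teams with $p=0.05$ have loss $c=0.0405$ and are corners of the box $[0.05,0.9]^3$. Now round every type below $0.05$ up to $0.05$, and every type above $0.9$ down to $0.9$.

A matched team with loss below $c$, such as $(0.01,0.98,0.98)$, lands on a corner, and its loss becomes $c$. A matched team with loss above $c$ is already in the box and does not move. For matched teams, truncating the types separately thus turns the loss $\ell$ into $\max\{\ell,c\}$. For other teams the result can only be smaller. For example, $(0.02,0.02,1)$ moves to $(0.05,0.05,0.9)$, whose loss is below $c$.

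The assignment therefore minimizes the average of $\log\max\{\ell,c\}$. It does so for every floor $c$, and the loss itself is recovered by integrating over floors.

\section{Main Results}

I first describe the assignment in terms of boxes. I then prove that it is optimal and derive wages and firm values.

\subsection{Mixed and Countermonotonic Assignment}

\begin{definition}\label{d:mc}
An assignment $\pi^*\in\Pi$ is \underline{mixed and countermonotonic} if there are $q\ge0$ and continuous functions $\lo_i,\hi_i:[0,q]\to[0,1]$, $1\le i\le n$, with the following properties.
\begin{enumerate}[itemsep=2pt]
\item Each $\lo_i$ is non-decreasing with $\lo_i(0)=0$, each $\hi_i$ is non-increasing, and $\lo_i(q)\le\hi_i(q)$. The boxes $B(t)=\prod_i[\lo_i(t),\hi_i(t)]$ thus shrink as $t$ grows.
\item Let $b_i(t)$ be the corner of $B(t)$ with type $\lo_i(t)$ in position $i$ and type $\hi_j(t)$ in every position $j\ne i$. The teams $b_1(t),\dots,b_n(t)$ have a common loss $L(t)$, which is non-decreasing in $t$. Write $\C=L(q)$.
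\item The assignment $\pi^*$ is concentrated on the union $M$ of the countermonotonic sets $\{b_i(t):0\le t\le q\}$ and the mixed set $\{x\in B(q):\ell(x)=\C\}$.
\end{enumerate}
\end{definition}

Every assignment that satisfies Definition~1 of BTZ satisfies this definition. They state it in percentiles, using the continuous inverse distribution functions $I_i$, and the translation is
\[
\lo_i(t)=I_i(\underline{t}_i(t)),\qquad \hi_i(t)=I_i(1-\bar{t}_i(t)).
\]
Their functions $\underline{t}_i$ and $\bar{t}_i$ are continuous and increasing, start at zero, and satisfy $\underline{t}_i(q)\le1-\bar{t}_i(q)$. This gives the first property. They require all $n$ teams $b_i(t)$ to lie at percentile $t$ of the loss distribution, which gives the second. Their remaining teams have types in $B(q)$ and loss $\ell(b_i(q))$, which gives the third.

\subsection{Planning Problem}\label{s:planning}

\begin{theorem}[BTZ, Theorem 1]\label{t:main}
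Let $n\ge2$ and let $F_1,\dots,F_n$ be any probability distributions on $[0,1]$. If $\pi^*\in\Pi$ is mixed and countermonotonic, then $\int\ell\dd\pi^*\le\int\ell\dd\pi$ for every $\pi\in\Pi$. That is, $\pi^*$ solves \eqref{e:primal} and maximizes output.
\end{theorem}

Let $\tau_t(x)$ be the truncation of the team $x$ to the box $B(t)$. Its $i$-th coordinate is
\[
\tau_{t,i}(x_i)=\min\big\{\max\{x_i,\lo_i(t)\},\,\hi_i(t)\big\}.
\]

\begin{lemma}[Truncation Inequality]\label{l:trunc}
For all $t\in[0,q]$ and $x\in[0,1]^n$,
\[
\ell(\tau_t(x))\le\max\{\ell(x),L(t)\},\qquad\text{with equality if }x\in M.
\]
\end{lemma}

\begin{proof}
If $x_i<\lo_i(t)$ for some $i$, then $\tau_t(x)\le b_i(t)$. Otherwise, $\tau_t(x)\le x$. Since $\ell$ is non-decreasing, the inequality follows.

If $x=b_i(s)$ with $s\le t$, then $\tau_t(x)=b_i(t)$ and $\ell(x)\le L(t)$, so both sides equal $L(t)$. Any other $x\in M$ lies in $B(t)$ and has $\ell(x)\ge L(t)$, so both sides equal $\ell(x)$.
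\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $\log^+r=\log\max\{r,1\}$. I claim that
\begin{equation}\label{e:level}
\int\log^+(\ell/c)\dd\pi^*\le\int\log^+(\ell/c)\dd\pi\qquad\text{for every }c>0 .
\end{equation}
If $c>\C$, the left side is zero, because $\ell\le\C$ on $M$. If $c\le\C$, choose $t$ with $L(t)=c$, which is possible because $L$ is continuous and $L(0)=0$. Set
\begin{equation}\label{e:g}
g_c(x)=\log\frac{\ell(\tau_t(x))}{c}=\sum_{i=1}^n\log\tau_{t,i}(x_i)-\log c .
\end{equation}
Each term in the sum depends on one type only, and is bounded because $\lo_i(t)\ge\ell(b_i(t))=c$. Hence $g_c$ has the same integral under $\pi^*$ and $\pi$. By Lemma~\ref{l:trunc}, $g_c\le\log^+(\ell/c)$ with equality on $M$. This proves \eqref{e:level}.

Now integrate \eqref{e:level} over $c$, using Tonelli's theorem and the identity
\begin{equation}\label{e:layer}
\int_0^\infty\log^+(\ell/c)\dd c=\int_0^{\ell}\log(\ell/c)\dd c=\ell .
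\end{equation}
The result is $\int\ell\dd\pi^*\le\int\ell\dd\pi$.
\end{proof}

\head{General Production Functions} BTZ extend their theorem to other technologies through changes of variables and a comparison of logarithmic losses in convex order. This comparison follows by giving different weights to the levels $c$ in \eqref{e:level}.\footnote{Their changes of variables can bound types away from zero. This is harmless, since \eqref{e:level} also holds without the requirement $\lo_i(0)=0$. The only new case is $c<L(0)$. Every $F_i$ is then concentrated on $[L(0),1]$ and $\ell>c$ on $M$, so the proof works with $g_c=\log(\ell/c)$.}

\begin{proposition}[Convex Order]\label{p:convex}
Let $\pi^*$ be mixed and countermonotonic, and suppose that $\int|\log x_i|\dd F_i<\infty$ for all $i$. Then, for every convex $h:\mathbb{R}\to\mathbb{R}$ and every $\pi\in\Pi$,
\[
\int h(\log\ell)\dd\pi^*\le\int h(\log\ell)\dd\pi ,
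\]
where the integrals take values in $(-\infty,\infty]$.
\end{proposition}

\noindent The integrability condition holds in the economy of BTZ, where densities are continuous on $[0,1]$. Appendix~\ref{a:convex} contains the proof.

\subsection{Dual Problem}

The bound \eqref{e:g} assigns one term to each member of a team. Adding up a member's terms across loss levels gives that member's share of the loss. For $0<c\le\C$, let $t(c)$ be the smallest $t$ with $L(t)=c$, and define
\begin{equation}\label{e:u}
u_i(s)=\int_0^{\C}\Big(\log\tau_{t(c),i}(s)-\frac1n\log c\Big)\dd c,\qquad s\in[0,1].
\end{equation}

\begin{proposition}[Wages and Firm Values]\label{p:dual}
Let $\pi^*$ be mixed and countermonotonic. Set $w_i=-u_i$ for $i\le m$, and $v(z)=z-u_n(z)$.
\begin{enumerate}[itemsep=2pt]
\item These functions are continuous, solve \eqref{e:dual}, and exhaust the output of every team in $M$. If $F_1=\dots=F_m$, the common wage schedule $w=\frac1m\sum_i w_i$, together with $v$, also solves \eqref{e:dual}.
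\item Suppose each $F_i$ has support $[0,1]$. Then each $w_i$ is convex and non-increasing, and $v$ is convex and non-decreasing. For $x\in M$, the marginal product $-\prod_{j\ne i}x_j$ is a subgradient of $w_i$ at $x_i$, and $1-\prod_{j\le m}x_j$ is a subgradient of $v$ at $z$.
\end{enumerate}
\end{proposition}

\noindent Appendix~\ref{a:dual} contains the proof, which uses no duality theorem.

\section{Conclusion}

When losses are multiplicative, one truncation inequality shows that any mixed and countermonotonic assignment is optimal and yields the wages and firm values that support it.

\begin{thebibliography}{99}
\small

\bibitem[Abou Daya, Bernard, and Vanduffel(2026)]{ABV}
Abou Daya, M.~H., C.~Bernard, and S.~Vanduffel (2026): ``Feasible Sub-Replicating Portfolios for Basket Options via the Block Rearrangement Algorithm,'' arXiv:2611.26119.

\bibitem[Bernard, Jiang, and Wang(2014)]{BJW}
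Bernard, C., X.~Jiang, and R.~Wang (2014): ``Risk Aggregation with Dependence Uncertainty,'' \emph{Insurance: Mathematics and Economics}, 54, 93--108.

\bibitem[Blanchet, Lam, Liu, and Wang(2020)]{BLLW}
Blanchet, J., H.~Lam, Y.~Liu, and R.~Wang (2020): ``Convolution Bounds on Quantile Aggregation,'' arXiv:2007.09320.

\bibitem[Boerma, Tsyvinski, and Zimin(2025)]{BTZ}
Boerma, J., A.~Tsyvinski, and A.~P. Zimin (2025): ``Sorting with Teams,'' \emph{Journal of Political Economy}, 133. First posted in 2021 as arXiv:2109.02730.

\bibitem[Embrechts, Liu, and Wang(2018)]{ELW}
Embrechts, P., H.~Liu, and R.~Wang (2018): ``Quantile-Based Risk Sharing,'' \emph{Operations Research}, 66, 936--949.

\bibitem[Embrechts and Puccetti(2006)]{EP}
Embrechts, P., and G.~Puccetti (2006): ``Bounds for Functions of Dependent Risks,'' \emph{Finance and Stochastics}, 10, 341--352.

\bibitem[Gladkov and Zimin(2020)]{GZ}
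Gladkov, N.~A., and A.~P. Zimin (2020): ``An Explicit Solution for a Multimarginal Mass Transportation Problem,'' \emph{SIAM Journal on Mathematical Analysis}, 52, 3666--3696.

\bibitem[Hobson, Laurence, and Wang(2005)]{HLW}
Hobson, D., P.~Laurence, and T.-H. Wang (2005): ``Static-Arbitrage Optimal Subreplicating Strategies for Basket Options,'' \emph{Insurance: Mathematics and Economics}, 37, 553--572.

\bibitem[Jakobsons, Han, and Wang(2016)]{JHW}
Jakobsons, E., X.~Han, and R.~Wang (2016): ``General Convex Order on Risk Aggregation,'' \emph{Scandinavian Actuarial Journal}, 2016, 713--740.

\bibitem[Kellerer(1984)]{Kellerer}
Kellerer, H.~G. (1984): ``Duality Theorems for Marginal Problems,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 67, 399--432.

\bibitem[Liu, Liu, and Teng(2025)]{LLT}
Liu, P., Y.~Liu, and H.~Teng (2025): ``Extended Convolution Bounds on the Fr\'echet Problem: Robust Risk Aggregation and Risk Sharing,'' arXiv:2511.21929.

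\bibitem[Shaked and Shanthikumar(2007)]{SS}
Shaked, M., and J.~G. Shanthikumar (2007): \emph{Stochastic Orders}. Springer.

\bibitem[Wang and Wang(2011)]{WW11}
Wang, B., and R.~Wang (2011): ``The Complete Mixability and Convex Minimization Problems with Monotone Marginal Densities,'' \emph{Journal of Multivariate Analysis}, 102, 1344--1360.

\bibitem[Wang and Wang(2016)]{WW16}
Wang, B., and R.~Wang (2016): ``Joint Mixability,'' \emph{Mathematics of Operations Research}, 41, 808--826.

\end{thebibliography}

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}

This appendix proves the two propositions. Theorem~\ref{t:main} does not depend on either of them.

\subsection{Convex Order}\label{a:convex}

The argument is the standard passage from call payoffs to convex functions. Let $S=\log\ell\le0$. By assumption, $S$ is integrable and has the same mean under $\pi^*$ and $\pi$. Inequality \eqref{e:level} with $c=e^k$ compares the means of $(S-k)^+$. Since $(k-S)^+=(S-k)^+-S+k$, it follows that
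\begin{equation}\label{e:put}
\int(k-S)^+\dd\pi^*\le\int(k-S)^+\dd\pi\qquad\text{for all }k\in\mathbb{R}.
\end{equation}
Let the non-negative measure $\nu$ be the second derivative of $h$, and let $h'_-(0)$ be the left derivative of $h$ at zero. For $s\le0$, Taylor's formula reads
\[
h(s)=h(0)+h'_-(0)\,s+\int_{(-\infty,0)}(k-s)^+\,\nu(\mathrm{d}k).
\]
At $s=S$, the affine part has the same mean under both assignments. Integrating \eqref{e:put} against $\nu$ over $(-\infty,0)$ and applying Tonelli's theorem proves Proposition~\ref{p:convex}. \qed

\subsection{Wages and Firm Values}\label{a:dual}

\noindent\textbf{Part 1}. The function $t(c)$ is non-decreasing, so the integrand in \eqref{e:u} is measurable in $c$. It is continuous in $s$. Its absolute value is at most $|\log c|$, because $c\le\tau_{t(c),i}(s)\le1$. By dominated convergence, $u_i$ is finite and continuous. Lemma~\ref{l:trunc} and \eqref{e:layer} give
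\begin{equation}\label{e:cert}
\sum_{i=1}^n u_i(x_i)=\int_0^{\C}g_c(x)\dd c\le\int_0^{\C}\log^+\big(\ell(x)/c\big)\dd c\le\ell(x).
\end{equation}
For $x\in M$ both inequalities are equalities, the first by Lemma~\ref{l:trunc} and the second because $\ell(x)\le\C$.

Thus $\sum_i w_i(x_i)+v(z)\ge y(x)$, with equality on $M$, and the objective in \eqref{e:dual} equals $\int y\dd\pi^*$. No feasible functions have a smaller objective, as one sees by integrating their constraint against $\pi^*$.

Suppose $F_1=\dots=F_m$. Output is symmetric in the workers, so averaging the constraint over the $m$ cyclic permutations of the workers shows that $(w,\dots,w,v)$ is feasible. The objective is unchanged.

\head{Part 2} This part follows the envelope argument in Appendix A.7 of BTZ. Take $x\in M$ and $s\in[0,1]$. Apply \eqref{e:cert} to the team obtained by replacing $x_i$ with $s$, and subtract the equality at $x$:
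\begin{equation}\label{e:env}
u_i(s)\le u_i(x_i)+(s-x_i)\prod_{j\ne i}x_j .
\end{equation}
This gives the stated subgradients.

The set $M$ is compact, so its $i$-th projection is closed. The projection has $F_i$-measure one and therefore equals $[0,1]$. Hence $u_i$ is the minimum over $x\in M$ of the affine functions on the right side of \eqref{e:env}, whose slopes lie in $[0,1]$. It follows that $w_i$ is a maximum of non-increasing affine functions and that $v$ is a maximum of non-decreasing affine functions. This proves Proposition~\ref{p:dual}. \qed

\end{document}
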